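# When Does a Large Dead-End Penalty Act Like an Infinite One?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to solve a goal-oriented MDP with unavoidable dead ends is to charge a large finite penalty for failure. Kolobov, Mausam and Weld stated that a high enough penalty yields exactly the policies that are optimal under an infinite one. This statement has counterexamples, and in this paper we determine when it is true. It holds for all cost functions if and only if the safest policies agree on where the goal probability first changes, a condition that can be tested in polynomial time. On every transition graph, the condition holds for almost all transition probabilities. We also characterize the graphs on which it holds without exception, and show that recognizing them is coNP-complete. Finally, the almost-sure guarantee is lost once two actions share a probability. Deciding whether it survives is coNP-complete for a fixed number of shared parameters and ∀ℝ-complete in general.

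## 1 Introduction

Stochastic Shortest Path (SSP) MDPs model an agent that must reach a goal as cheaply as possible. Kolobov et al. [2012] extended them in two ways to problems in which failure cannot be ruled out. In an fSSPUDE MDP, failure costs a finite penalty $D$. In an iSSPUDE MDP the penalty is infinite, so the agent maximizes the probability of success and then minimizes the expected cost of its successful runs. Their Theorem 7 says that the two models have the same optimal policies once $D$ exceeds a threshold. This matters in practice, because the finite-penalty model was at least ten times faster to solve in their experiments.

As stated, the theorem is false. Suppose a courier can take one of two ferries, each of which gets through with probability $1/2$. The express costs 3 and docks at the destination. The local costs 1 and leaves a taxi ride that costs 3. A successful trip is cheaper by express, so iSSPUDE chooses it. But the taxi is paid for only half of the time, so the local has expected cost 2.5, and every large penalty chooses the local.

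Researchers have responded to this discrepancy by studying different criteria. The iSSPUDE objective also appears as S³P [Teichteil-Königsbuch, 2012]. Trevizan et al. [2017] pointed out that it ignores the cost of failed runs and proposed MCMP, which counts that cost and is the criterion large penalties actually select. Later work treats the two as separate options [Otsubo, 2024]. To our knowledge, no one has asked *on which MDPs the threshold theorem is true*.

The example hints at the answer, since it depends on the two ferries being exactly as reliable as each other. Yet ties cannot be dismissed as accidents. Many of them persist under every perturbation of the probabilities, and without ties the second iSSPUDE objective would have nothing to decide. We need to know which ties are harmful, and whether harmful ones can persist.

This paper makes four contributions: (1) a necessary and sufficient condition on the transition function, testable in polynomial time; (2) a proof that the condition holds almost surely on every transition graph, with a tight bound for probabilities of finite precision; (3) a combinatorial description of the graphs that have no exceptions; and (4) the complexity of the question when actions share probabilities, as they do in planning languages.

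The closest technical work concerns the *never-worse relation*, which asks whether one state's goal probability dominates another's for all transition probabilities [Le Roux and Pérez, 2018, Engelen et al., 2023], and reachability in parametric MDPs [Junges et al., 2021]. We indicate below where we borrow from it.

## 2 Background and Preliminaries

**Goal-Oriented MDPs.** A *transition graph* has a set $\mathcal S$ of $n$ *live* states, an absorbing goal $g$, an absorbing dead end $d$, and finitely many actions. Each action $a$ belongs to one live state $s_a$ and has a nonempty set of successors. The goal is reachable from every live state. Merging all dead ends into $d$ loses nothing, since neither model depends on what happens inside them.

A *transition function* $\mathcal T$ gives each action a distribution $\mathcal T_a$ that is positive exactly on its successors. We write $\mathcal T_aF$ for the expectation of a function $F$ under $\mathcal T_a$. Costs $\mathcal C(a)$ are positive. A *policy* picks an action in every live state, and it is *terminating* if it reaches $\{g,d\}$ almost surely from every state. The policy $\pi[a]$ is $\pi$ with its action at $s_a$ replaced by $a$.

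**Reduced Costs.** For a terminating $\pi$, let $N^\pi(s,u)$ be the expected number of visits to the live state $u$ starting from $s$, and put

$$y^\pi_a(u)=\mathcal T_aN^\pi(\cdot,u)-N^\pi(s_a,u).$$

Under a cost function $c$, the policy has expected cost $J^\pi_c(s)=\sum_uN^\pi(s,u)\,c(\pi(u))$. The *reduced cost* of $a$ is

$$r^\pi_c(a)=c(a)+\mathcal T_aJ_c^\pi-J_c^\pi(s_a)=c(a)+\sum_{u\in\mathcal S}y_a^\pi(u)\,c(\pi(u)).\tag{1}$$

Any two terminating policies satisfy

$$J_c^{\pi'}(s)-J_c^\pi(s)=\sum_{u\in\mathcal S}N^{\pi'}(s,u)\,r_c^\pi(\pi'(u)).\tag{2}$$

In an SSP with positive costs, some policy is optimal at all states, and the optimal policies are the terminating ones with no negative reduced cost [Bertsekas and Tsitsiklis, 1991].

**Safest Policies.** The optimal goal probability $P^*$ is the least nonnegative function with $P^*(g)=1$ and $\mathcal T_aP^*\le P^*(s_a)$ for all $a$ [Puterman, 1994]. An action is *safe* if equality holds. A policy is *safest* if it attains $P^*$ at every state. Such policies exist, and by optional stopping they are exactly the terminating policies that use only safe actions.

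We often use the *maximum principle*: if $\mathcal T_aP=P(s_a)$ for all actions of a policy, then $P$ is constant on each recurrent class of that policy.

**The Two Criteria.** In fSSPUDE the agent pays $D$ on entering $d$, and it may also pay $D$ to give up in any live state. In iSSPUDE it chooses among the safest policies and minimizes the expected cost conditional on reaching $g$. As in the original definitions, optimality is required at every state.

Let $M^*$ be the SSP that has only the safe actions and stops at $g$ or $d$. The next lemma restates known facts [Kolobov et al., 2012, Trevizan et al., 2017].

**Lemma 1.** *For all large enough $D$, the optimal policies of fSSPUDE are those of $M^*$ under $\mathcal C$. The optimal policies of iSSPUDE are those of $M^*$ under $\tilde{\mathcal C}(a)=P^*(s_a)\,\mathcal C(a)$.*

*Proof.* At a given state, an fSSPUDE policy that stops almost surely costs $J+D(1-P)$, where $J$ is its expected action cost and $P$ its goal probability. There are finitely many policies, so for large $D$ every optimal one is safest. All safest policies pay the same expected penalty, which gives the first claim.

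Under a safest $\pi$, a cost paid in state $u$ belongs to a successful run with probability $P^*(u)$. The conditional cost from $s$ is therefore $J^\pi_{\tilde{\mathcal C}}(s)/P^*(s)$. □

**Definition** A transition function has the *threshold property* if, for every positive cost function, fSSPUDE and iSSPUDE have the same optimal policies for all large enough $D$.

## 3 The Case of Known Probabilities

By Lemma 1, the two models differ only in that iSSPUDE weights each cost by the current goal probability. Intuitively, this matters when the agent can trade a cost paid at one goal probability for a cost paid at another. The following notion makes the intuition exact.

**Definition** A *level* is a maximal set of live states with the same value of $P^*$. For a safest policy $\pi$, the *exit law* $Q^\pi(s)$ is the distribution of the first state outside the level of $s$ that $\pi$ reaches from $s$. For a safe action $a$, we define $Q^\pi(a)$ in the same way for the process that starts in $s_a$, executes $a$ once, and then follows $\pi$.

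**Lemma 2.** *For any safest policy $\pi$, the following are equivalent.*

1. *All safest policies have the same exit law from every live state.*
2. *$Q^\pi(a)=Q^\pi(s_a)$ for every safe action $a$.*
3. *$y_a^\pi(u)=0$ for every safe action $a$ and every live state $u$ outside the level of $s_a$.*

*Proof.* (1 ⇒ 2) Suppose $\pi[a]$ is terminating. Then it is safest, so $Q^\pi(s_a)=Q^{\pi[a]}(s_a)=Q^{\pi[a]}(a)=Q^\pi(a)$. The last step holds because the exit law of $a$ is determined by $\mathcal T_a$ and the exit laws of states.

Otherwise $s_a$ lies in a recurrent class of $\pi[a]$, which is inside one level by the maximum principle. After executing $a$, the process then returns to $s_a$ almost surely without leaving the level. Again $Q^\pi(a)=Q^\pi(s_a)$.

(2 ⇒ 1) Fix a level $Z$ and a state $v\notin Z$. Let $F(z)=Q^\pi(z)(v)$ on $Z$, and let $F$ be the indicator of $v$ outside $Z$. Condition 2 gives $\mathcal T_aF=F(s_a)$ for all safe actions in $Z$. Under any safest $\pi'$, then, $F$ is a bounded martingale until the exit from $Z$. Hence $Q^{\pi'}(z)(v)=F(z)$.

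(2 ⇔ 3) Let $O$ be the set of live states outside the level of $s_a$, and let $\nu=Q^\pi(a)-Q^\pi(s_a)$. No state of $O$ is visited before the first exit, so

$$y_a^\pi(u)=\sum_{v\in O}\nu(v)N^\pi(v,u)\qquad(u\in O).$$

Thus 2 implies 3. For the converse, note that the restriction of $N^\pi$ to $O\times O$ equals $(I-R)^{-1}$, where $R$ is the transition matrix of the chain observed only while in $O$. This matrix is invertible, so condition 3 makes $\nu$ vanish on $O$. Both exit laws have total mass 1, and both give $P^*$ the mean $P^*(s_a)$. Hence $\nu(g)=\nu(d)=0$ as well. □

**Theorem 1.** *A transition function has the threshold property if and only if all safest policies have the same exit law from every live state. This can be decided in polynomial time. When the condition fails, there is a nonempty open set of cost functions for which, for all large $D$, the two models have unique and different optimal policies.*

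*Proof.* Suppose the exit laws agree. By Lemma 2 and Equation 1, every safest $\pi$ and safe $a$ satisfy

$$r^\pi_{\tilde{\mathcal C}}(a)=P^*(s_a)\,r^\pi_{\mathcal C}(a).$$

The two reduced costs have the same sign, so the two SSPs of Lemma 1 have the same optimal policies.

Now suppose the exit laws disagree. Take a safest $\pi$, a safe action $a$ at a state $s$, and a state $u$ that violate condition 3, and write $y=y_a^\pi$. Then $a\ne\pi(s)$ and $Q^\pi(a)\neq Q^\pi(s)$, so the proof of Lemma 2 shows that $\pi[a]$ is terminating. The probability $q$ of returning to $s$ after $a$ is therefore below 1, and $y(s)=(q-1)N^\pi(s,s)<0$. Define

$$\beta=-\sum_vy(v)\,\mathcal C(\pi(v)),\qquad \tilde\beta=-\sum_vy(v)\,\frac{P^*(v)}{P^*(s)}\,\mathcal C(\pi(v)).$$

The two reduced costs of $a$ have the signs of $\mathcal C(a)-\beta$ and $\mathcal C(a)-\tilde\beta$.

The difference $\beta-\tilde\beta$ is a linear form in the costs of $\pi$. It involves $\mathcal C(\pi(u))$ but not $\mathcal C(\pi(s))$. Choose positive costs that make it nonzero, and raise $\mathcal C(\pi(s))$ until $\beta$ and $\tilde\beta$ are both positive. Choose $\mathcal C(a)$ strictly between them. Finally, make every remaining action so expensive that its reduced cost is positive for both $\pi$ and $\pi[a]$, under both $\mathcal C$ and $\tilde{\mathcal C}$.

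Under the criterion for which $r^\pi(a)>0$, Equation 2 makes $\pi$ the unique optimum. Under the other, it gives $J^{\pi[a]}(s)<J^\pi(s)$ and hence $r^{\pi[a]}(\pi(s))>0$, so $\pi[a]$ is the unique optimum. All the inequalities are strict, so they persist for nearby costs.

To test the condition, compute $P^*$ by linear programming, find a safest policy by graph search, and check condition 3 with one matrix inversion. □

When the exit laws agree, the visits made after the first exit cancel in $y_a^\pi$. The reduced costs are then those of the SSP that stops on leaving the current level. Both models thus prescribe the same simple rule: *use safe actions to leave the current level as cheaply as possible*.

When the exit laws disagree, the loss can be large. Let $p=\min_{s\in\mathcal S}P^*(s)$. Since $p\,\mathcal C\le\tilde{\mathcal C}\le\mathcal C$, a large-penalty policy has at most $1/p$ times the optimal conditional cost. This is tight. Give both ferries reliability $p$, let the express, local and taxi fares be $1$, $\epsilon$ and $(1-2\epsilon)/p$, and let $\epsilon\to0$.

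## 4 The Case of Independent Probabilities

We now fix only the transition graph and let the probabilities of different actions vary separately.

### 4.1 Almost All Transition Functions

**Definition** A safe action $a$ is *risky* if $P^*$ is not constant on its successors. A random transition function is *$\rho$-diffuse* if, for each action $a$ and conditional on the distributions of all other actions, $\Pr[\mathcal T_aF=x]\le\rho$ for every number $x$ and every function $F$ that is not constant on the successors of $a$.

Any random transition function with a joint density is 0-diffuse. If actions have at most two successors and their probabilities are drawn independently and uniformly from $K$ values, then $\rho=1/K$ suffices.

There are exponentially many policies, so a union bound over policies would be too weak. Instead we use an argument in the style of the isolation lemma [Mulmuley et al., 1987].

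**Theorem 2.** *Suppose a transition graph has $m$ actions with more than one successor, and $\mathcal T$ is $\rho$-diffuse. With probability at least $1-\binom m2\rho$, no level contains two risky actions, and in that case $\mathcal T$ has the threshold property. In particular, on every transition graph, almost every transition function has the threshold property.*

*Proof.* Fix distinct actions $a$ and $b$. Let $\mathcal T'$ be $\mathcal T$ with $\mathcal T_a$ replaced by a copy of $\mathcal T_b$, and let $P'$ be its optimal goal probability. Note that $P'$ does not depend on $\mathcal T_a$.

Suppose $a$ and $b$ are risky and belong to the same level. We claim that $P'=P^*$. Since $\mathcal T'_aP^*=\mathcal T_bP^*=P^*(s_a)$, the function $P^*$ satisfies the Bellman inequalities of $\mathcal T'$. Hence $P'\le P^*$.

For the reverse inequality, run a safest policy $\pi$ of $\mathcal T$ under $\mathcal T'$. Its actions still preserve the mean of $P^*$. A recurrent class of live states cannot use $a$, because $P^*$ is constant on the class but not on the support of $\mathcal T_b$. Such a class would therefore be recurrent under $\mathcal T$ too, which is impossible. So $\pi$ terminates under $\mathcal T'$, and by optional stopping it attains $P^*$. This proves the claim.

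Consequently $\mathcal T_aP'=P'(s_a)$, and $P'$ is not constant on the successors of $a$. Conditional on the other actions, this event has probability at most $\rho$. A union bound over pairs proves the first assertion.

Now suppose no level has two risky actions. From the level with $P^*=1$, every safest policy exits to $g$. Any other level can be left only through its unique risky action $b$, so every exit law from it is $\mathcal T_b$ conditioned on leaving the level. Theorem 1 applies. □

The bound is tight up to a constant factor. Take $m$ states, the $i$-th of which has one action leading to a private state $u_i$ with probability $\theta_i$ and to $d$ otherwise. Each $u_i$ leads to $g$. For each pair of the $m$ states, add a state that chooses between them. The property fails exactly when two of the $\theta_i$ coincide. If these are independent and uniform on $K$ values, that has probability at least $1-\exp(-\binom m2/K)$.

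Theorem 2 shows that harmful ties never persist when probabilities vary separately. For almost all transition functions, iSSPUDE, MCMP and large penalties are a single criterion. The theorem does not say that the threshold is small. If the express ferry has reliability $1/2+\eta$ for a small $\eta>0$, the two models agree only for $D>1/(2\eta)$.

### 4.2 All Transition Functions

On some graphs the null set of exceptions is empty. To describe them, we keep only the ordering of the goal probabilities, much as Le Roux and Pérez [2018] do for the never-worse relation.

**Definition** A *ranking* is a map $h$ from states to $\{0,\dots,L\}$ with $h(d)=0$, $h(g)=L$, and $h>0$ on live states. An action $a$ is *flat* if all its successors have rank $h(s_a)$, and *split* if it has successors ranked both above and below $s_a$. The ranking is *valid* if:

- every action with a successor ranked above its state is split;
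- from every live state, a path of flat actions leads to $g$ or to a state with a split action.

A *branch* from $s$ is a sequence $s=s_1,a_1,\dots,s_j,a_j$ of distinct states of rank $h(s)$ and flat or split actions $a_i$ at $s_i$, where $s_{i+1}$ is a successor of $a_i$. It ends with a *pair* $(v^+,v^-)$ of successors of $a_j$, ranked above and below $s$ respectively. A *fork* consists of two branches from the same state that share no action and end with different pairs.

Our lower bound uses the following lemma, whose reduction is due to Le Roux and Pérez [2018]. We include a proof for completeness.

**Lemma 3.** *Consider transition graphs with one action per live state and at most two successors per action. Given a live state $x$ and a state $x'$, it is NP-hard to decide whether some transition function has $P^*(x)>P^*(x')$.*

*Proof.* It is NP-complete to decide whether a directed graph has vertex-disjoint paths from $x$ to $t$ and from $x'$ to $t'$ [Fortune et al., 1980]. We may assume that out-degrees are at most two, that $t$ and $t'$ are sinks, that every vertex reaches one of them, and that $x$ reaches $t$. Set $g=t$, and merge all vertices that cannot reach $t$ into $d$. This does not change the answer. Give each other vertex one action whose successors are its out-neighbors.

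If the paths exist, probabilities close to 1 along them put $P^*(x)$ near 1 and $P^*(x')$ near 0. Conversely, suppose $P^*(x)>P^*(x')$. The states reachable from $x$ without going below $P^*(x)$ include $g$, since otherwise those of largest value would form a closed set of live states. Symmetrically, $d$ is reachable from $x'$ without going above $P^*(x')$. These two paths are disjoint. □

**Theorem 3.** *Every transition function on a graph has the threshold property if and only if no valid ranking of the graph has a fork. Deciding this is coNP-complete, even if only one state offers a choice of actions.*

*Proof.* **From a fork to a counterexample.** Put $P=h/L$. Give each split action $a$ a full-support distribution with $\mathcal T_aP=P(s_a)$, and give the other actions arbitrary full-support distributions.

Next, modify each action on the two branches by mixing its distribution, with weight $\eta>0$, with a second distribution, with weight $1-\eta$. For the last action of a branch, the second distribution is the two-point law on the branch's pair with mean $P(s)$. For any other action it is the point mass on the next state of the branch. No action is modified twice, and all means are preserved.

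By validity, $P$ satisfies the Bellman inequalities. For $i=1,2$, let $\pi_i$ follow branch $i$ on the states of that branch. Elsewhere it takes a split action if there is one, and otherwise a flat action along a shortest path to $g$ or to a state with a split action.

From every live state, $\pi_i$ reaches $g$ or executes a split action with positive probability. By the maximum principle it has no recurrent class of live states. So $\pi_i$ attains $P$, which means that $P=P^*$ and both policies are safest. As $\eta\to0$, their exit laws from $s$ tend to two different two-point laws. By Theorem 1, the property fails for small $\eta$.

**From a counterexample to a fork.** Suppose $\mathcal T$ lacks the property, and rank the states by $P^*$. The Bellman inequalities give the first validity condition. Safe actions are flat or split, so any safest policy supplies the second.

By Lemma 2, there are a safest $\pi$ and a safe action $a$ at some state $s$ with $Q^\pi(a)\ne Q^\pi(s)$. Let $Z$ be the level of $s$ and $\lambda$ its value. Necessarily $\lambda<1$. For each safe action $b$ in $Z$, the part of $\mathcal T_b$ outside $Z$, if any, has mean $\lambda$. It is therefore a mixture of two-point laws with mean $\lambda$, each supported on a pair $(v^+,v^-)$.

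Form a Markov chain whose vertices are $a$, the actions $\pi(z)$ for $z\in Z$, and these pairs. From an action $b$ it moves to $\pi(z)$ with probability $\mathcal T_b(z)$, and to each pair with that pair's weight in the mixture. It is absorbed at a pair almost surely, and the distribution of that pair determines the exit law.

If a single vertex met all paths from $\{a,\pi(s)\}$ to the pairs, both starting points would give the same exit law. So by Menger's theorem there are two vertex-disjoint paths, one from $a$ and one from $\pi(s)$, ending at different pairs. They form a fork.

**Complexity.** A valid ranking with $L\le n+1$ and a fork can be checked in polynomial time, which gives membership in coNP. For hardness, add to the graph of Lemma 3 a state $s_0$ with two actions, whose successor sets are $\{x,d\}$ and $\{x',g\}$.

If $P^*(x)\le P^*(x')$, the second action is strictly safer, so the safest policy is unique. If $P^*(x)>P^*(x')$, we can give both actions the same value, strictly between $P^*(x')$ and $P^*(x)$. Both are then safe, and only the second can exit to $g$. □

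## 5 The Case of Shared Probabilities

In a planning language, one probability in an action schema is reused by many ground actions. Theorem 2 does not cover this situation. Indeed, if both ferries have the same reliability $\theta$, the courier's example works for every $\theta<2/3$.

**Definition** In a *coin MDP*, each action either is deterministic or flips one of $k$ named coins and moves to one of two successors. Coin $i$ shows heads with probability $\theta_i$. The problem ALMOST-SURE THRESHOLD asks whether the threshold property holds for almost every $\theta\in(0,1)^k$.

If no two actions use the same coin, the answer is always yes, by Theorem 2. We show that a single exception makes the question hard. Recall that ∃ℝ is the class of problems reducible to the existential theory of the reals, and ∀ℝ is the class of their complements.

**Theorem 4.** *ALMOST-SURE THRESHOLD is*

1. *coNP-hard when one coin is used by two actions and every other coin by only one;*
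2. *coNP-complete for every fixed number $k\ge1$ of coins;*
3. *∀ℝ-complete when $k$ is part of the input.*

*Proof.* **Upper bounds.** Whether a policy terminates does not depend on $\theta$. For a terminating $\pi$ with goal probability $P^\pi$, put $G_b=\mathcal T_bP^\pi-P^\pi(s_b)$. The policy is safest exactly when all $G_b\le0$.

The quantities $P^\pi(u)$, $G_b$ and $y_b^\pi(u)$ are rational functions of $\theta$. Their common denominator is $\det(I-\mathcal T_\pi)$, where $\mathcal T_\pi$ is the transition matrix of $\pi$ on live states, and it is positive on the open cube. A rational function either vanishes identically or vanishes on a null set. By Theorem 1 and Lemma 2, the property therefore fails on a set of positive measure if and only if there are a terminating $\pi$, an action $a$ and a live state $u$ such that:

- $G_a\equiv0$, $y_a^\pi(u)\not\equiv0$, and $P^\pi(u)\not\equiv P^\pi(s_a)$;
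- some $\theta\in(0,1)^k$ has $G_b(\theta)<0$ for all $b$ with $G_b\not\equiv0$.

Guess $\pi$, $a$ and $u$. For fixed $k$, the numerators can be computed and the system of inequalities decided in polynomial time [Renegar, 1992]. This gives membership in coNP.

For general $k$, the numerators are integer polynomials of degree at most $n+1$, and the absolute values of their coefficients sum to $2^{O(n)}$. Let $\theta_i^*=2^{-2^{i\kappa}}$, where $2^\kappa$ exceeds both the degree and the logarithm of that sum. At $\theta^*$, distinct monomials become distinct powers of $2^{-2^\kappa}$, and the lowest power dominates. So a numerator vanishes at $\theta^*$ only if it vanishes identically.

The point $\theta^*$ is defined by polynomially many squarings. The values of our functions at $\theta$ and at $\theta^*$ are defined by the equations $(I-\mathcal T_\pi)N^\pi=I$. Both conditions can thus be written as one existential sentence of polynomial size, which gives membership in ∀ℝ.

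**A gadget.** All three reductions add a new state $s_0$ with two *twin actions* aimed at a live state $B$. The twins flip the same coin and go to $d$ on tails. On heads, one goes to $B$, and the other goes to a new state that leads deterministically to $B$. The twins have equal values and different exit laws. The property therefore fails whenever they are safe. On the other hand, it holds whenever every state has just one safe action.

**Hardness in part 1.** Take the graph of Lemma 3, with a private coin for each action that has two successors. Aim the twins at $x$, using a new coin with bias $\theta_0$, and give $s_0$ a third action that leads deterministically to $x'$.

If $P^*(x)>P^*(x')$ is possible, then $\theta_0P^*(x)>P^*(x')$ on a nonempty open set, and the twins are safe there. Otherwise the third action is always the only safe one.

**Preparation for parts 2 and 3.** Three states simulate a fair coin with a biased one: flip twice, branch on heads-tails versus tails-heads, and otherwise repeat [von Neumann, 1951]. Any distribution with dyadic probabilities can then be simulated in polynomial size, without adding choices.

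We will construct states $B,E_1,\dots,E_q$. Besides the twins, $s_0$ gets one action for each $E_c$, which flips the twins' coin and goes to $E_c$ on heads and to $d$ on tails. The twins are then safe exactly when $P^*(B)\ge P^*(E_c)$ for all $c$.

**Hardness in part 3.** It is ∃ℝ-complete to decide whether points in the plane can realize a prescribed nonzero orientation for each triple [Mnëv, 1988, Shor, 1991]. After scaling and translation, this asks whether $f_1,\dots,f_q>0$ somewhere in an open unit cube. Here the $f_c$ are distinct signed determinants in the coordinates, each with three positive and three negative quadratic monomials.

Use one coin per coordinate. Two flips give a state of value $\mu$, or of value $1-\mu$, for any such monomial $\mu$. Let $E_c$ move uniformly to one of eight states: a state of value $\mu$ for each term $-\mu$ of $f_c$, a state of value $1-\mu$ for each term $+\mu$, and $g$ and $d$. Then $P^*(E_c)=1/2-f_c/8$. Let $B$ have value $1/2$.

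If the orientations are realizable, the twins are safe on a nonempty open set. Otherwise, for almost every $\theta$, the values $f_c(\theta)$ are distinct and one of them is negative. Then $s_0$, the only state with a choice, has a unique safe action.

**Hardness in part 2.** We reduce from 3SAT with $\ell$ variables and $q$ clauses, each on distinct variables, using one coin of bias $\theta$. The construction reads a truth assignment off $\theta$ by iterating the tent map [cf. Telgarsky, 2016]. As in Balaji et al. [2019], subtraction is simulated by comparing two values.

For $j=1,\dots,\ell$, create states $x_j$ and $x'_j$, and a state $w_j$ that chooses between them. Let $\alpha_j=4\cdot8^{-j}$. The transitions are as follows, with all unlisted probability going to $d$:

- $x_1$ goes to $g$ with probability $\theta$, and $x'_1$ goes to $g$ with probability $1/2$;
- $x_{j+1}$ goes to $w_j$ with probability $1/2$;
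- $x'_{j+1}$ goes to each of $x_j$ and $x'_j$ with probability $1/4$, and to $g$ with probability $\alpha_j/8$.

Write $P^*(x_j)-P^*(x'_j)=\alpha_jz_j$. The difference at stage $j+1$ is $\alpha_j|z_j|/4-\alpha_j/8$, so

$$z_1=2\theta-1,\qquad z_{j+1}=2|z_j|-1.$$

Call variable $j$ true when $z_j>0$. Every assignment occurs at some $\theta$ with all $|z_j|\ge2^{-\ell}$. To see this, set $z_\ell=\pm1/2$ and $z_j=\pm(1+z_{j+1})/2$ with the desired signs.

Let $W>\ell$ be a power of two. State $B$ goes to each $w_j$ with probability $1/W$, and otherwise to $d$. State $E_c$ does the same, with two changes. First, $w_j$ is replaced by $x'_j$ if variable $j$ occurs positively in clause $c$, and by $x_j$ if it occurs negatively. Second, probability $\epsilon_c/W$ is moved from $d$ to $g$, where the $\epsilon_c$ are distinct dyadic numbers of polynomial length in $(0,16^{-\ell})$. Then

$$W\big(P^*(B)-P^*(E_c)\big)=\sum_{j\in c}\alpha_j\max(\pm z_j,0)-\epsilon_c,\tag{3}$$

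where each sign is that of the corresponding literal.

If the formula is satisfiable, take the $\theta$ constructed above for a satisfying assignment. Each sum in Equation 3 is at least $\alpha_\ell2^{-\ell}>\epsilon_c$, so the twins are safe on an interval around $\theta$.

Suppose the formula is unsatisfiable. Each $z_j$ is piecewise affine with nonzero slopes and integer coefficients. So for all but finitely many $\theta$, each $w_j$ has a unique safe action. Some clause is false, so some $E_c$ is strictly better than $B$.

It remains to exclude ties among the $E_c$. On each affine piece, the sums in Equation 3 have constant terms that are multiples of $8^{-\ell}$, whereas $0<|\epsilon_c-\epsilon_{c'}|<8^{-\ell}$ for $c\neq c'$. Hence two of the $E_c$ tie at only finitely many $\theta$. For almost every $\theta$, every state has a unique safe action. □

## 6 Conclusion

The claim that a large dead-end penalty acts like an infinite one is false in general, but true for almost all transition probabilities on every graph. It holds for all costs exactly when the safest policies agree on how each level of goal probability is left. Both criteria then ask the agent to leave each level as cheaply as possible.

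The choice between conditional and unconditional cost thus matters only when the transition probabilities satisfy exact algebraic relations. Action schemas supply such relations. For an MDP with explicit numbers, the resulting disagreement can be detected in polynomial time, but for a parametric family the question is coNP-hard as soon as two actions share a probability.

Our results quantify over all cost functions, and the two models may agree for particular costs even when the exit laws differ. In particular, we have not explained the agreement that Kolobov et al. [2012] observed on benchmarks with shared probabilities. Finding conditions on a factored domain that guarantee agreement under unit costs remains open.
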